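\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{{\sf p}}
\newcommand{\epr}{\hfill$\blacksquare$\par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defin}{Definition}[section]

\begin{document}
\title{\bf Optimal rates of linear and convex density aggregation:
an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rigollet and Tsybakov (2007) showed that $LM/n$ is the optimal rate of
linear and of convex aggregation of $M$ functions, when a density
bounded by $L$ is estimated in $L_2$ from $n$ observations. We give a
short self-contained proof, with better constants. The simplification
is in the lower bounds. We take the density to be an average of at
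least $2n$ independent random components. The sample leaves half of
them unused, and the variance of this half bounds the risk from below.
No reduction to testing, information inequality or posterior
calculation is needed, and one construction serves both problems. We
also give a short proof of the oracle inequality for kernel aggregates.
\end{abstract}

\medskip
{\footnotesize {\it Short title:} Elementary proof of aggregation rates.}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations from a probability
density $p$ on $\R^d$. Write $\|\cdot\|$ and $(\cdot,\cdot)$ for the
norm and the scalar product of $L_2(\R^d)$, and $E_p^n$ for the
expectation over the sample. An estimator $T_n$ has risk
$$
R_n(T_n,p)=E_p^n\|T_n-p\|^2 .
$$
For $L>0$, let $\mathcal P_0$ be the set of densities with
$\|p\|_\infty\le L$. We are given $M\ge2$ functions
$p_1,\dots,p_M\in L_2(\R^d)$, and we put
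$\pp_\lambda=\sum_{j=1}^M\lambda_jp_j$. Aggregation over a set of
weights $H\subseteq\R^M$ asks for an estimator $\tilde p_n$ such that
\begin{equation}\label{oi}
R_n(\tilde p_n,p)\le\inf_{\lambda\in H}\|\pp_\lambda-p\|^2+\Delta_{n,M},
\qquad\forall\,p\in\mathcal P_0,
\end{equation}
with $\Delta_{n,M}$ as small as possible. Two cases are of interest.
\begin{enumerate}
\item {\bf Linear aggregation:} $H=\R^M$.
\item {\bf Convex aggregation:} $H$ is nonempty, convex and compact.
The main example is
$\Lambda^M=\{\lambda\in\R^M:\lambda_j\ge0,\ \sum_j\lambda_j\le1\}$.
\end{enumerate}

These problems go back to Nemirovski (2000), and their optimal rates
in regression were found by Tsybakov (2003). For densities they were
solved by Rigollet and Tsybakov (2007), referred to below as RT. The
main result of RT has two parts. Their Theorems 2.1 and 2.2 give
\eqref{oi} with $\Delta_{n,M}=LM/n$ in the linear case and $4LM/n$ in
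the convex case. Their Theorems 3.1 and 3.2 show that, if $M\le c_0n$,
the order $LM/n$ cannot be improved for $H=\R^M$ or $H=\Lambda^M$. For
model selection aggregation of densities, a separate problem, see
Lecu\'e (2006) and Bellec (2017).

The first part now has a very short proof. The linear case is the
variance calculation for the projection estimator of \v Cencov (1962).
In regression, Rigollet (2012) treated all closed convex sets of
weights together, and Bellec (2018, Proposition 2.1) showed in a few
lines that the factor 4 can be removed. We transfer Bellec's argument
to densities and claim no novelty for it.

The second part is the one that has required machinery. RT quote a
form of the lemma of Assouad (1983) due to Birg\'e (1986); a closely
related lower bound is stated in Birg\'e (2014, Proposition 2).
Written in full, the proof of RT reduces estimation on a hypercube to
testing, bounds the testing errors by a Hellinger distance, tensorizes
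this distance, estimates it for a small perturbation of the uniform
density, and tunes the size of the perturbation. The other standard
routes to such bounds are Fano's lemma with a packing, the van Trees
inequality [see Tsybakov (2009), Chapter 2, for both], and the
calculation of a Bayes risk under a conjugate prior.

We replace all of these steps by the fact that variances of independent
terms add. The density is taken to be an average of $N\ge2n$
independent random densities. Each observation comes from only one of
them, so at least $N/2$ of them play no part in producing the sample.

The idea that $n$ draws miss half of $2n$ independent random objects
is not ours. It underlies the no-free-lunch theorems of classification
[Devroye (1982), Shalev-Shwartz and Ben-David (2014), Theorem 5.1] and
lower bounds by Rademacher averages [Rakhlin and Sridharan (2014)]. A
prior with $2n$ atoms is also used, for a Wasserstein loss, in the
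recent preprint arXiv:2612.50815. Averaging randomly chosen elements
of a dictionary is Maurey's method [Pisier (1981)], which in
aggregation usually serves for upper bounds. What we add is the
observation that the unseen objects can be latent components of a
mixture, many of which share the same support. This yields the
parametric rate $LM/n$ even when $n\gg M$ and every part of the support
is sampled many times. We have not found this proof of the aggregation
bounds in the literature.

Section~\ref{sec2} proves the upper bounds and Section~\ref{sec3} the
lower bounds. Together they contain the whole proof of the main
result. Sections~\ref{sec4} and~\ref{sec5} derive its principal
application, the oracle inequality for kernel aggregates (Theorem 5.1
of RT). None of the works cited is needed in the proofs.

\section{One oracle inequality for both aggregates}\label{sec2}

Let $\phi_1,\dots,\phi_{M'}$, with $M'\le M$, be an orthonormal basis
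of the span of $p_1,\dots,p_M$, and write
$P_nf=n^{-1}\sum_{i=1}^nf(X_i)$. The aggregates are those of RT. For
$H=\R^M$ the \emph{linear aggregate} is
$\tilde p_n=\sum_l(P_n\phi_l)\phi_l$. For convex compact $H$ the
\emph{convex aggregate} is $\tilde p_n=\pp_{\hat\lambda}$, where
$\hat\lambda$ minimizes $\|\pp_\lambda\|^2-2P_n\pp_\lambda$ over $H$.

\begin{theorem}\label{upper}
Let $H$ be $\R^M$ or a nonempty convex compact subset of $\R^M$. For
all $n\ge1$, $p_1,\dots,p_M\in L_2(\R^d)$ and $p\in\mathcal P_0$,
$$
R_n(\tilde p_n,p)\le\min_{\lambda\in H}\|\pp_\lambda-p\|^2+\frac{LM}{n}.
$$
\end{theorem}
{\sc Proof.} Put $\xi=\sum_l\big(P_n\phi_l-(p,\phi_l)\big)\phi_l$. Then
\begin{equation}\label{noise}
E_p^n\|\xi\|^2=\frac1n\sum_l{\rm Var}\,\phi_l(X_1)
\le\frac1n\sum_l\int\phi_l^2\,p\le\frac{LM}{n}.
\end{equation}
We have $P_n\phi_l=(p+\xi,\phi_l)$ and hence, almost surely,
$P_n\pp_\lambda=(p+\xi,\pp_\lambda)$ for all $\lambda$. In both cases,
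therefore, $\tilde p_n$ is the projection of $p+\xi$ onto the closed
convex set $\{\pp_\lambda:\lambda\in H\}$. Every $f$ in this set thus
satisfies $(p+\xi-\tilde p_n,f-\tilde p_n)\le0$, and expanding the
squares gives
$$
\|f-p\|^2+\|\xi\|^2-\|\tilde p_n-p\|^2
=\|f-\tilde p_n+\xi\|^2-2(p+\xi-\tilde p_n,f-\tilde p_n)\ge0 .
$$
Take expectations, apply \eqref{noise} and minimize over $f$. \epr

\section{Lower bounds and optimal rates}\label{sec3}

Optimality is understood as in Tsybakov (2003) and RT. The maximal
excess risk of an estimator $T_n$ is
$$
\mathcal E(T_n,H)=\sup_{p\in\mathcal P_0}
\Big[R_n(T_n,p)-\inf_{\lambda\in H}\|\pp_\lambda-p\|^2\Big].
$$

\begin{defin}
We call $\psi_n(M)$ an {\bf optimal rate of aggregation} for $H$ over
$\mathcal P_0$ if, with constants $0<c\le C<\infty$ free of $M$ and $n$,
\begin{itemize}
\item for every choice of $p_1,\dots,p_M\in L_2(\R^d)$, some estimator
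has $\mathcal E(T_n,H)\le C\psi_n(M)$;
\item for some choice of $p_1,\dots,p_M\in L_2(\R^d)$, every estimator
has $\mathcal E(T_n,H)\ge c\psi_n(M)$.
\end{itemize}
\end{defin}

The second property will come from the next lemma.

\begin{lem}\label{unused}
Let $q_1,\dots,q_N$ be independent random probability densities in
$L_2(\R^d)$, each taking finitely many values, with
$\E\|q_k-\E q_k\|^2=v$ for all $k$. Let $\bar q=N^{-1}\sum_{k=1}^Nq_k$.
If $N\ge2n$, then every estimator $T_n$ satisfies
$$
\E\,R_n(T_n,\bar q)\ge\frac{v}{2N}.
$$
\end{lem}
{\sc Proof.} Draw labels $I_1,\dots,I_n$ uniformly from
$\{1,\dots,N\}$, independently of each other and of the $q_k$. Then
draw $X_i$ from $q_{I_i}$, independently for $i=1,\dots,n$. Given
$q_1,\dots,q_N$, the $X_i$ are i.i.d.\ with density $\bar q$, so
$\E\,R_n(T_n,\bar q)=\E\|T_n-\bar q\|^2$.

Now condition on $Z=(I_i,q_{I_i},X_i)_{i\le n}$. Let $U$ be the set of
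labels that were not drawn; it has at least $N-n\ge N/2$ elements.
Once the labels are fixed, $Z$ is generated from the $q_k$ with
$k\notin U$ alone. Hence, given $Z$, the $q_k$ with $k\in U$ are still
independent and have their original laws. We can write
$$
\bar q-T_n=g+\frac1N\sum_{k\in U}(q_k-\E q_k),
$$
where $g$ is determined by $Z$. The terms of the sum are conditionally
independent and centered, so
$$
\E\big[\|T_n-\bar q\|^2\,\big|\,Z\big]
=\|g\|^2+\frac{{\rm card}(U)\,v}{N^2}\ge\frac{v}{2N}.
$$
It remains to average over $Z$. \epr

\begin{theorem}\label{lower}
Let $M\ge2$, and let $p_1,\dots,p_M$ be the uniform densities on $M$
disjoint cubes in $\R^d$, each of volume $2/(LM)$. For $H=\R^M$ and for
$H=\Lambda^M$, for all $n\ge1$ and all estimators $T_n$,
$$
\mathcal E(T_n,H)\ge\frac{LM}{8(2n+M)}.
$$
\end{theorem}
{\sc Proof.} Read the indices of the $p_j$ modulo $M$, and let $N$ be
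the multiple of $M$ with $2n\le N<2n+M$. Independently for
$k=1,\dots,N$, let
$$
q_k=p_k\quad\mbox{or}\quad q_k=p_{k+1},
\qquad\mbox{with probability $1/2$ each.}
$$
Each $p_j$ equals $LM/2$ on its cube, so $\|p_j\|^2=LM/2$ and
$$
v=\tfrac14\|p_k-p_{k+1}\|^2=LM/4 .
$$
We can have $q_k=p_j$ only if $k\equiv j$ or $k\equiv j-1$ modulo $M$,
that is, for $2N/M$ values of $k$. Thus $\bar q$ is always a convex
combination of the $p_j$ with weights at most $2/M$. As the cubes are
disjoint, $\bar q\in\mathcal P_0$. Also
$\inf_{\lambda\in H}\|\pp_\lambda-\bar q\|=0$. By Lemma~\ref{unused},
$$
\mathcal E(T_n,H)\ge\E\,R_n(T_n,\bar q)\ge\frac{LM}{8N}
\ge\frac{LM}{8(2n+M)}.
$$
\epr

The main result of RT follows at once from Theorems~\ref{upper}
and~\ref{lower}.

\begin{cor}\label{main}
Let $c_0>0$. In the range $2\le M\le c_0n$, the sequence
$\psi_n(M)=LM/n$ is an optimal rate of aggregation over $\mathcal P_0$
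for $H=\R^M$ and for $H=\Lambda^M$, with
$$
C=1,\qquad c=\frac1{8(2+c_0)}.
$$
It is attained by the linear and the convex aggregate, respectively.
\end{cor}

For every $c_0$, this value of $c$ exceeds the constant
$(1-\sqrt{2/\tilde c_0})/(8\tilde c_0)$, $\tilde c_0=\max(c_0,3)$,
obtained in RT. Since the zero estimator has risk $\|p\|^2\le L$, the
two theorems also give the optimal rate $L\min(M/n,1)$ for all $M\ge2$
and $n\ge1$, with $C=1$ and $c=1/24$.

The functions in Theorem~\ref{lower} do not depend on $n$, and they
are probability densities in the convex case as well as in the linear
case. RT observe that for linear aggregation their least favorable
densities are bounded by $L$. This feature can be kept too. With
$u=M^{-1}\sum_jp_j\le L/2$, the densities $M^{-1}p_j+(1-M^{-1})u$ are
bounded by $L$. Their average is $u$, so they have the same span as
the $p_j$.

\section{Averaging over sample splits}\label{sec4}

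Suppose now that the functions to be aggregated are themselves
estimators $\hat p_{m,1},\dots,\hat p_{m,M}$, with values in
$L_2(\R^d)$, computed from $m<n$ observations. A \emph{split}
$\mathcal S$ divides $\{1,\dots,n\}$ into $m$ training indices and
$\ell=n-m$ validation indices. Let $\tilde p_n^{\mathcal S}$ be
obtained by computing the estimators on the first part and aggregating
them on the second. For a nonempty set $\mathbb S$ of splits, the
\emph{averaged aggregate} $\tilde p_n^{\mathbb S}$ is the mean of the
$\tilde p_n^{\mathcal S}$ over $\mathcal S\in\mathbb S$. The next
statement and its proof are as in Corollary 4.1 of RT, without the
factor 4.

\begin{cor}\label{split}
For $H$ as in Theorem~\ref{upper} and $p\in\mathcal P_0$,
$$
R_n(\tilde p_n^{\mathbb S},p)\le\inf_{\lambda\in H}
R_m\Big(\sum_{j=1}^M\lambda_j\hat p_{m,j},\,p\Big)+\frac{LM}{\ell}.
$$
\end{cor}
{\sc Proof.} For one split and one $\lambda\in H$, apply
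Theorem~\ref{upper} conditionally on the training part and integrate.
The resulting bound is the same for all splits, and it passes to their
mean by convexity of $\|\cdot\|^2$. \epr

\section{Aggregation of kernel estimators}\label{sec5}

For $K\in L_2(\R^d)$ and $h>0$, the kernel estimator based on $k$
observations is
$$
\hat p_{k,h}(x)=\frac1{kh^d}\sum_{i=1}^kK\Big(\frac{X_i-x}{h}\Big).
$$
We keep the tuning of RT. Fix $a_0>0$ and, for $n\ge4$, set
$$
h_0=(n\log n)^{-1/d},\qquad a_n=\frac{a_0}{\log n},\qquad
m=\Big\lfloor n-\frac{n}{\log n}\Big\rfloor .
$$
The grid $\mathcal H$ consists of the number $1$ and of those numbers
$h_0(1+a_n)^j$, $j=0,1,\dots$, that are smaller than $1$. Let
$M={\rm card}(\mathcal H)$, and let $\tilde p_n^{\mathbb S,K}$ be the
averaged aggregate of $\hat p_{m,h}$, $h\in\mathcal H$, with $H=\R^M$
or $H=\Lambda^M$. The Fourier transform
$\mathcal F[f](t)=\int e^{ix^Tt}f(x)\,dx$ is extended to $L_2(\R^d)$
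in the usual way.

\begin{theorem}\label{kernel}
Let $p\in\mathcal P_0$. Suppose that $\mathcal F[K]$ has a version
with values in $[0,1]$ such that $h\mapsto\mathcal F[K](ht)$ is
nonincreasing on $(0,\infty)$ for every $t\in\R^d$. Then, for
$n\ge n_0(L,\|K\|)$,
$$
R_n(\tilde p_n^{\mathbb S,K},p)\le\Big(1+\frac{c_1}{\log n}\Big)
\inf_{h>0}R_n(\hat p_{n,h},p)+c_2\frac{(\log n)^3}{n},
$$
where $c_1=c_1(d,a_0)$ and $c_2=c_2(L,\|K\|,d,a_0)$.
\end{theorem}
{\sc Proof.} Put $\kappa=\|K\|^2$. If $\kappa=0$, all the estimators
vanish and the claim is trivial. Otherwise let
$n\ge\max(4,e^{L/\kappa})$. The mean $f_h$ of $\hat p_{k,h}$ has Fourier
transform $\mathcal F[K](-ht)\mathcal F[p](t)$. By Plancherel's
formula, $b(h)=\|f_h-p\|^2$ is nondecreasing in $h$, and both $b(h)$
and $\|f_h\|^2$ are at most $\|p\|^2\le L$. The integrated variance of
$\hat p_{k,h}$ is $(\kappa h^{-d}-\|f_h\|^2)/k$. Therefore
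$V_k(h)=b(h)+\kappa/(kh^d)$ satisfies
\begin{equation}\label{bv}
V_k(h)-L/k\le R_k(\hat p_{k,h},p)\le V_k(h).
\end{equation}

Let $\rho=(n/m)(1+a_n)^d\ge1$. For every $h>0$ there is
$h'\in\mathcal H$ with
\begin{equation}\label{round}
V_m(h')\le\rho V_n(h)+\kappa/m .
\end{equation}
Indeed, if $h<h_0$, take $h'=1$ and use
$b(1)\le L\le\kappa\log n\le V_n(h)$. If $h\ge h_0$, take the largest
$h'\in\mathcal H$ not exceeding $h$. Then $b(h')\le b(h)$, and either
$h'=1$ or $h\le(1+a_n)h'$.

Since $H$ contains the coordinate vectors, Corollary~\ref{split},
\eqref{bv} and \eqref{round} give
$$
R_n(\tilde p_n^{\mathbb S,K},p)\le\rho\inf_{h>0}R_n(\hat p_{n,h},p)
+\frac{\rho L}{n}+\frac{\kappa}{m}+\frac{LM}{\ell}.
$$
For $n\ge4$ we have $m\ge\lfloor n/4\rfloor\ge n/8$ and
$n/\log n\le\ell\le2n/\log n$. Hence $n/m\le1+16/\log n$ and
$\rho\le1+c_1/\log n$. Finally,
$$
M\le2+\frac{\log(n\log n)}{d\log(1+a_n)}\le c_3(d,a_0)(\log n)^2,
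$$
and the theorem follows. \epr

This proof uses the same monotonicity and the same rounding to the
grid as that of RT. Passing first to $V_k$ lets the single inequality
\eqref{round} replace their three comparisons of Fourier integrals.
The consequences for sharp minimax adaptation are in Section 6 of RT,
and we do not repeat them.

\end{document}
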